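# Limits of Finitely Transient Policies for Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an ε-optimal policy of a finite, discounted, partially observable Markov decision process can always be chosen finitely transient, that is, with an exact finite polyhedral Markov partition of the beliefs. For $N\ge3$ states, at least $N$ signals, any discount factor $\beta$ and any $\varepsilon>0$, we construct an open set of two-action models with costs in $(0,1)$ in which every finitely transient policy loses more than $1/(1-\beta)-\varepsilon$ at some initial belief. No policy can lose more than $1/(1-\beta)$. The proof uses an anti-concentration theorem of Becker and Breuillard.

We then treat all deterministic stationary policies with piecewise linear cost, for two states, two signals, positive probabilities and actions that affect only the costs. For almost every choice of the probabilities, such policies approximate the optimum for all costs and discount factors if and only if the two Bayes maps satisfy an explicit separation condition.

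## 1. Introduction

In a partially observable Markov decision process, the controller sees signals from a hidden Markov chain and acts on the conditional distribution of its state, called the belief. Smallwood and Sondik [10] showed that the optimal cost over a finite horizon is piecewise linear in the belief. For the infinite horizon, Sondik [11] introduced finitely transient policies, whose costs are piecewise linear and are found from finitely many linear equations. Sawaki and Ichikawa [9] redefined this class by a finite Markov partition and proposed it as a means of approximating an optimal policy. They also constructed ε-optimal simple policies and ε-optimal piecewise linear functions. Their approximating function, however, need not be the cost of their policy.

It is well known that an optimal policy need not be finitely transient, and approximation methods have avoided exact partitions. Sondik [11] used inexact ones. Hansen [6] used finite-state controllers, whose memory need not be a function of the belief. Saldi, Yüksel and Linder [8] quantized the belief process. Kutay, Eryilmaz and Shroff [7] recently bounded from below the loss of controllers with a given amount of memory. Such losses tend to zero as the memory grows. We know of no earlier lower bound that holds for finitely transient policies of every size on an open set of models.

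In this paper we show that "simple" cannot be replaced by "finitely transient" in the approximation theorem of [9]. Suppose that one action has a positive transition matrix near the identity and sufficiently varied signals. A finitely transient policy that uses this action on one ball of fixed size must use it on a far larger ball (Theorem 1). A controller that keeps running a machine that is probably sound must then also keep running one that is probably broken. With at least three states and as many signals, the resulting loss can approach the largest possible value on an open set of models (Theorem 2).

We also consider policies required only to have piecewise linear cost. For two states, two signals and actions affecting only the costs, we determine for almost every model whether they suffice (Theorem 3), and give a rational example in which they do not. This needs a separate argument, because the equivalence of the two classes stated in [9, Theorem 2] fails (Theorem 4).

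Section 3 relies on one deep result, from the preprint of Becker and Breuillard [2]. Section 4 does not use it. The distinction there between separated and overlapping Bayes maps is familiar from work on Blackwell's measure [1, 5], and ping-pong over a $p$-adic field goes back to Tits [12].

## 2. Statement of the Problem

There are $N\ge2$ states, $\Theta$ signals and finitely many actions. Action $a$ has a transition matrix $P^a$, a signal matrix $\gamma^a=(\gamma^a_{i\theta})$ and a cost vector $q^a$. All probabilities are positive, except in one limiting model in the proof of Theorem 2. Put $\Gamma^a_\theta=\operatorname{diag}(\gamma^a_{i\theta})$ and $Q^a_\theta=P^a\Gamma^a_\theta$. On the set $\Pi$ of positive probability row vectors, the belief is updated by

$$T(\pi|\theta,a)=\frac{\pi Q^a_\theta}{\pi Q^a_\theta\mathbf 1}.$$

A *policy* is a map $\delta$ from $\Pi$ to the actions. For a discount factor $0<\beta<1$, its cost satisfies

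$$C(\pi|\delta)=\pi q^{a}+\beta\sum_\theta(\pi Q^a_\theta\mathbf 1)\,C(T(\pi|\theta,a)|\delta),\qquad a=\delta(\pi).\tag{1}$$

Let $C^*$ be the optimal cost. The *loss* of $\delta$ is $\sup_\pi[C(\pi|\delta)-C^*(\pi)]$. As in [9], $\delta$ is *ε-optimal* if its loss is at most $\varepsilon$. It is *simple* if it is constant on each set of a finite partition into convex polyhedral sets. We allow both strict and weak defining inequalities.

**Definition 1.** A policy $\delta$ is *finitely transient* if $\Pi$ has a partition into cells $V_1,\dots,V_m$, each a finite union of convex polyhedral sets, such that $\delta=a_j$ on $V_j$ and, for some function $\nu$ and all $j,\theta$,

$$T(\pi|\theta,a_j)\in V_{\nu(j,\theta)}\quad\text{for almost every }\pi\in V_j.$$

"Almost every" always refers to Lebesgue measure. This definition includes Definition 4 of [9], and also the simple policies that are finitely transient in Sondik's sense. Our lower bounds therefore apply to both.

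For a positive vector $x$, put $\lambda(x)_i=\log x_i-\frac1N\sum_k\log x_k$. We identify $\Pi$ through $\lambda$ with the Euclidean space $E=\{z\in\mathbb R^N:\sum z_i=0\}$, and write $B(z,r)$ for an open ball there. A *hyperplane* still means a nonempty set $\{\pi\in\Pi:\pi v=0\}$ with $v\ne0$. Multiplication by $\Gamma_\theta$ acts on $E$ as translation by

$$\ell_\theta=\lambda(\gamma_{1\theta},\dots,\gamma_{N\theta}).$$

**Definition 2.** A signal matrix is *spanning* if $0$ is an interior point, in $E$, of the convex hull of $\ell_1,\dots,\ell_\Theta$.

**Remark 1.** This condition is open. For $N=2$ it says only that the two rows of $\gamma$ differ. For $\Theta=N$ it holds for $\gamma_{i\theta}=(1+\mathbf 1_{i=\theta})/(N+1)$. Splitting a column into equal parts gives examples for every $\Theta>N$.

## 3. Rigidity of Finitely Transient Policies

Fix a finitely transient policy and its partition. Let $\mathcal H$ be the finite family of hyperplanes that occur in the inequalities defining the cells. Let $D$ be the set of points that have no neighborhood contained, up to a null set, in one cell. Then $D$ is closed and is covered by $\mathcal H$. A connected open set that misses $D$ lies in one cell up to a null set.

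**Lemma 1.**

(i) If an open set $O$ meets $D$, then $O\cap D$ contains a nonempty relatively open piece of a hyperplane.

(ii) Suppose that, almost everywhere near $y$, the policy uses only actions having the same invertible matrices $Q_\theta$. Write $T_\theta$ for the corresponding updates. If $T_\theta y\in D$, then $y\in D$.

*Proof:* (i) Take a neighborhood in $O$ of a point of $D$ that is convex in the linear coordinates of $\Pi$. The family $\mathcal H$ cuts it into chambers. Each chamber lies in one cell, and not all lie in the same cell. Any two chambers are joined by a chain of chambers with common walls. Some wall therefore separates different cells, and it lies in $D$.

(ii) If $y\notin D$, a small neighborhood $O$ of $y$ lies almost entirely in some $V_j$. Since $T_\theta$ is a diffeomorphism onto an open set, the neighborhood $T_\theta O$ of $T_\theta y$ lies almost entirely in $V_{\nu(j,\theta)}$. ∎

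Thus walls can be pulled back along the signals. The next lemma says that a wall pulled back along random signals rarely lands on a prescribed hyperplane. The essential point is that the rate does not deteriorate as $P$ approaches the identity.

**Lemma 2.** There is $c=c(N)>0$ with the following property. Let $P$ be positive and invertible, let $\gamma$ be spanning, and put $Q_\theta=P\Gamma_\theta$. Let $\theta_1,\theta_2,\dots$ be independent and identically distributed, with every signal having probability at least $\mu>0$. Then for all nonzero vectors $v,v'$,

$$\Pr\{Q_{\theta_{2k}}\cdots Q_{\theta_1}v\text{ is parallel to }v'\}\le e^{-c\mu^2k}.$$

The Appendix derives this from [2].

**Theorem 1.** For every spanning signal matrix $\bar\gamma$ there is a radius $R$ such that, for every $M\ge R$, there is $\eta>0$ with the following property.

Let an action $a$ have $P^a$ within $\eta$ of the identity and $\gamma^a$ within $\eta$ of $\bar\gamma$, entrywise. Let $\delta$ be finitely transient. Suppose that, almost everywhere on some ball $B(z,R)\subset B(0,M)$, it uses only $a$ or actions with the same matrices as $a$. Then one cell contains almost all of $B(0,M)$. In particular, $\delta$ is constant almost everywhere on $B(0,M)$.

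*Proof:* Let $\ell_\theta$ be the vectors of $\bar\gamma$, and put $b=\max|\ell_\theta|$. Since $\bar\gamma$ is spanning, there is $\kappa>0$ such that $\max_\theta\langle\ell_\theta,u\rangle\ge\kappa|u|$ for all $u\in E$. There are also positive probabilities $\mu_\theta$ with $\sum\mu_\theta\ell_\theta=0$.

Draw $\theta_1,\theta_2,\dots$ independently from this auxiliary law. Put $\mu=\min\mu_\theta$ and $Z_t=\ell_{\theta_1}+\dots+\ell_{\theta_t}$. For a unit vector $u$, the variable $\langle\ell_{\theta_1},u\rangle$ has mean zero, is bounded by $b$, and has variance at least $\mu\kappa^2$. By the Berry–Esseen theorem we can fix an even $n$ such that

$$\Pr\{\langle Z_n,u\rangle\ge|u|\}\ge\tfrac13\quad\text{for all }u\in E,\qquad e^{-c\mu^2n/2}<\tfrac13.\tag{2}$$

Define

$$\rho=\max\{2,\ n^2b^2,\ b^2/\kappa\},\qquad R=\rho+nb+1.$$

Given $M$, take $\eta$ so small that $P^a$ is invertible, $\gamma^a$ is spanning, and the following holds with $Q_\theta=Q^a_\theta$. For $|x|\le3M$, the vector $xQ_\theta^{-1}$ is positive, and its normalization $G_\theta x$ satisfies, in $E$,

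$$|G_\theta x-(x-\ell_\theta)|<\min\{1/(2n),\ \kappa/2\}.\tag{3}$$

This is possible by compactness. Note that $T_\theta G_\theta x=x$.

*Step 1: a backward walk stays in $B(z,R)$ with substantial probability.* Let $x_0\in B(z,\rho)$ and $x_t=G_{\theta_t}x_{t-1}$. By (3), for $t\le n$ the point $x_t$ is within $1/2$ of $x_0-Z_t$. Hence it lies in $B(z,R)$.

Put $u=x_0-z$. On the event in (2),

$$|u-Z_n|^2\le|u|^2-2|u|+n^2b^2\le\rho^2-\rho<(\rho-\tfrac12)^2,$$

so $x_n\in B(z,\rho)$. Repeating the argument, the walk stays in $B(z,R)$ for $kn$ steps with probability at least $3^{-k}$.

*Step 2: $D$ misses $B(z,\rho)$.* Otherwise, by Lemma 1(i), $D\cap B(z,\rho)$ contains a relatively open piece $F$ of a hyperplane $\pi v=0$. Start the walk at a point $x_0\in F$.

Suppose that it stays in $B(z,R)$ for $kn$ steps. The same signals then keep all points of $F$ sufficiently near $x_0$ in that ball. By Lemma 1(ii), all their images lie in $D$. So $D$ contains a relatively open piece of the hyperplane

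$$\pi Q_{\theta_{kn}}\cdots Q_{\theta_1}v=0,$$

which must therefore belong to $\mathcal H$. Step 1 and Lemma 2 give

$$3^{-k}\le|\mathcal H|\,e^{-c\mu^2kn/2}\qquad\text{for every }k.$$

This contradicts (2) for large $k$.

*Step 3: $D$ misses $B(0,M)$.* Otherwise let $x$ be a point of $D$ nearest to $z$, and put $r=|x-z|$. Then $\rho\le r<2M$ and $|x|<3M$. The ball $B(z,r)$ lies almost entirely in one cell, and the action of that cell has the matrices $Q_\theta$.

Choose $\theta$ with $\langle\ell_\theta,x-z\rangle\ge\kappa r$. Since $r\ge b^2/\kappa\ge\kappa$,

$$|x-\ell_\theta-z|^2\le r^2-2\kappa r+b^2\le(r-\kappa/2)^2.$$

By (3), $G_\theta x\in B(z,r)$. By Lemma 1(ii), $G_\theta x\in D$. This contradicts the choice of $x$. ∎

**Corollary 1.** Fix a spanning $\bar\gamma$, a compact set $K\subset\Pi$ and an integer $h$. Suppose that all actions share matrices $P,\gamma$ sufficiently near the identity and $\bar\gamma$. Then every finitely transient policy repeats one fixed action for the first $h$ epochs, whatever the signals, from almost every initial belief in $K$.

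*Proof:* Choose $M\ge R$ so that $B(0,M)$ contains all points within $h(b+1)$ of $K$. For sufficiently near matrices, Theorem 1 applies and each update moves points of $B(0,M)$ by less than $b+1$. Preimages of null sets under the updates are null. ∎

**Theorem 2.** Let $\Theta\ge N\ge2$, $0<\beta<1$ and $\varepsilon>0$. Put $g=1/(1-\beta)$ if $N\ge3$, and $g=1$ if $N=2$. In the space of all two-action models with positive probabilities and costs in $(0,1)$, there is a nonempty open set on which every finitely transient policy has loss greater than $g-\varepsilon$.

*Proof:* We begin with a limiting model in which both actions have a spanning signal matrix $\bar\gamma$.

- Action 1, "run", leaves the state unchanged. It costs 0 in state 1 and 1 elsewhere.
- Action 2, "repair", costs 0 in state 2 and 1 elsewhere. It sends state 2 to state 1. It sends every other state to state 3 if $N\ge3$, and to state 1 if $N=2$.

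A *plan* assigns an action to each signal history. A policy started at a given belief follows a plan. Choose $h$ with $\beta^h/(1-\beta)<\varepsilon/2$.

From state 1, running forever costs 0, while any plan that begins with a repair costs at least $g$. From state 2, repairing once and then running forever costs 0, while any plan that runs for the first $h$ epochs costs more than $g-\varepsilon/2$.

The cost of a plan is continuous in the model and the initial distribution, uniformly over plans. Indeed, the tail of the discounted sum is uniformly small, and there are finitely many plans of any finite length. Hence there are neighborhoods $O_1,O_2$ of the first two vertices of the simplex such that, in all models near the limiting one,

(a) repairing at a belief in $O_1$ loses more than $g-\varepsilon$;

(b) running for $h$ epochs from a belief in $O_2$ loses more than $g-\varepsilon$.

In the coordinates of $E$, a neighborhood of a vertex contains balls of every radius. Choose balls $B_1\subset O_1$ and $B_2\subset O_2$ of radius $R$. Choose $M$ so that $B(0,M)$ contains $B_1$ and all points within $h(b+1)$ of $B_2$.

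Now take all models with positive probabilities and costs in $(0,1)$ in a small open neighborhood of the limiting model. We may assume that (a) and (b) hold, that Theorem 1 applies to action 1, and that the updates of action 1 move points of $B(0,M)$ by less than $b+1$.

Let $\delta$ be finitely transient. If it repairs anywhere in $B_1$, then (a) applies. Otherwise, by Theorem 1, it runs almost everywhere in $B(0,M)$. It then runs for $h$ epochs from almost every point of $B_2$, and (b) applies. ∎

**Remark 2.** With costs in $(0,1)$, every policy has loss at most $1/(1-\beta)$. Thus Theorem 2 is best possible for $N\ge3$. The same models have simple policies of arbitrarily small loss, by [9].

## 4. Policies with Piecewise Linear Cost

In this section $N=\Theta=2$, and all actions share the matrices $P$ and $\gamma$. We assume that $\det P\ne0$ and that the rows of $\gamma$ differ. A function on the interval $\Pi$ is *piecewise linear* if it is linear on each component of the complement of a finite set. Continuity is not required.

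Since actions do not affect beliefs, the myopic policy is optimal. Moreover, $C(\pi|\delta)-C^*(\pi)$ is the expected discounted sum of the one-step regrets

$$\pi_tq^{\delta(\pi_t)}-\min_a\pi_tq^a\ \ge0.\tag{4}$$

For a word $w=\theta_1\cdots\theta_n$, put $Q_w=Q_{\theta_1}\cdots Q_{\theta_n}$, and let $T_w\pi$ be the normalization of $\pi Q_w$. In the coordinate $x=\log(\pi_1/\pi_2)$,

$$T_\theta x=\log\frac{P_{11}e^x+P_{21}}{P_{12}e^x+P_{22}}+\log\frac{\gamma_{1\theta}}{\gamma_{2\theta}}.$$

These are strictly monotone contractions with bounded ranges. Let $\Lambda$ be the nonempty compact set with $\Lambda=T_1\Lambda\cup T_2\Lambda$. Each $T_w\Pi$ meets $\Lambda$, and its diameter tends to zero uniformly as $|w|\to\infty$. Hence

$$\text{a finite set disjoint from }\Lambda\text{ misses }T_w\Pi\text{ for all sufficiently long }w.\tag{5}$$

Let $I$ be the interior of the convex hull of $\Lambda$, and put $W=T_1I\cap T_2I$.

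**Definition 3.** The pair $(P,\gamma)$ is *separated* if the closures of $T_1I$ and $T_2I$ are disjoint. It is *overlapping* if $W\ne\emptyset$.

In the separated case, the intervals $T_w\bar I$ with $|w|=n$ are disjoint, so $\Lambda$ is an uncountable nowhere dense set. In the overlapping case, $T_1I\cup T_2I=I$.

**Example.** In the *symmetric model*, the state changes with probability $p<1/2$ and is misreported with probability $\xi<1/2$. Put $k=(1-p)/p$ and $t=(1-\xi)/\xi$. In the odds $u=\pi_1/\pi_2$,

$$T_1u=t\,\frac{ku+1}{u+k},\qquad T_2u=t^{-2}\,T_1u.\tag{6}$$

Let $u_*$ be the positive fixed point of $T_1$. Then $I=(1/u_*,u_*)$ and $W=(t^2/u_*,\,u_*/t^2)$. Overlap means $T_1(t^2)>t^2$, which reduces to $p<\xi(1-\xi)$. Separation means $p>\xi(1-\xi)$.

Extend $T_1,T_2$ to bijections of the complex projective line. Draw an edge labelled $\theta$ from each point $x$ to $T_\theta x$.

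**Definition 4.** The pair $(P,\gamma)$ is *sparse* if every finite set $V$ of points spans at most $|V|$ edges. A point $z$ is *regular* if the points $T_w^{-1}z$ are distinct for distinct words $w$.

**Lemma 3.** The symmetric model with $\xi=0.3$ and an integer $k\not\equiv0,\pm1\pmod7$ is sparse, and its point $u=1$ is regular.

*Proof:* Extend the 7-adic valuation to $\mathbb C$, and reduce points of the projective line to the residue field. Let $U_1^+,U_1^-,U_2^+,U_2^-$ be the sets of points reducing to $0,-k,\infty,-1/k$, respectively. These sets are disjoint, and none contains $1$. By (6) with $t=7/3$,

$$x\notin U_\theta^-\ \Longrightarrow\ T_\theta x\in U_\theta^+.$$

Charge the edge from $x$ to $T_\theta x$ to $x$ if $x\in U^-_\theta$, and to $T_\theta x$ otherwise. A point of $U_\theta^-$ can be charged only by its outgoing $\theta$-edge. A point of $U_\theta^+$ can be charged only by its incoming $\theta$-edge. Each point is therefore charged at most once, which proves sparsity.

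By induction, $T_w^{-1}(1)\in U^-_\theta$ when $w$ begins with $\theta$. So $w$ can be recovered letter by letter from $T_w^{-1}(1)$. ∎

**Lemma 4.** Almost every pair $(P,\gamma)$ is sparse. A sparse pair is either separated or overlapping, and all but countably many of its points are regular.

*Proof:* Extend $w\mapsto Q_w$ to the free group on two letters. Each point has exactly one incoming and one outgoing edge of each label. Reading labels therefore embeds the fundamental group of any connected subgraph in the free group. A finite connected graph has more edges than vertices exactly when its fundamental group is noncommutative.

It follows that sparsity fails exactly when two noncommuting elements $w,w'$ of the free group fix a common point. Two $2\times2$ complex matrices have a common eigenvector exactly when their additive commutator is singular. So sparsity is equivalent to

$$\det(Q_wQ_{w'}-Q_{w'}Q_w)\ne0\quad\text{for all noncommuting }w,w'.\tag{7}$$

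These determinants are countably many rational functions of the four parameters. By Lemma 3, none is identically zero. Hence (7) holds almost everywhere.

By (7), no nontrivial group element has a scalar matrix. For $w\neq w'$, the equation $T_w^{-1}z=T_{w'}^{-1}z$ thus has at most two solutions.

Finally, if a pair is neither separated nor overlapping, then $T_1\bar I$ and $T_2\bar I$ meet in one point. This point and the two endpoints of $I$ span at least four edges, so the pair is not sparse. ∎

Consider now two actions with $\Delta=q^2-q^1\ne0$. For a piecewise constant policy, put

$$s(x)=q^{\delta(x+)}-q^{\delta(x-)}\in\{0,\pm\Delta\},$$

and call $x$ a *switch* if $s(x)\ne0$.

**Definition 5.** The factor $\beta$ is *admissible* if some local subring of $\mathbb R$ contains the entries of $Q_1,Q_2,\Delta$, has $\beta$ in its maximal ideal, and has some entry of $\Delta$ as a unit.

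All but countably many $\beta$ are admissible. Indeed, suppose that $\beta$ is transcendental over the field generated by those entries. We may then use the rational functions of $\beta$ over that field that have no pole at zero.

**Lemma 5.** Let $(P,\gamma)$ be sparse and overlapping, let $z\Delta=0$ for a regular $z\in\Pi$, and let $\beta$ be admissible. If $C(\cdot|\delta)$ is piecewise linear, then $\delta$ is piecewise constant, and it has either no switch in $I$ or a switch in $I\setminus W$.

*Proof:* By (1), $\pi q^{\delta(\pi)}$ is piecewise linear. On an interval of linearity, some action $a$ occurs at two points, so this function equals $\pi q^a$ throughout the interval. Hence $\delta=a$ there, except possibly at $z$.

Off a finite set, write $C(\pi|\delta)=\pi\alpha(\pi)$ with $\alpha$ a vector-valued step function. Put $J(x)=\alpha(x+)-\alpha(x-)$. With $\sigma$ the sign of $\det P$, equation (1) gives

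$$J(y)=s(y)+\sigma\beta\,[\,Q_1J(T_1y)+Q_2J(T_2y)\,].\tag{8}$$

On the finite set where $J$ or $s$ is nonzero, (8) is a square linear system for $J$ over the ring of Definition 5. Its matrix is congruent to the identity modulo the maximal ideal, so it is invertible over that ring. Therefore $J\equiv s$ modulo the ideal, and $J\ne0$ at every switch.

Suppose now that there are switches in $I$ and that all of them lie in $W$. Form the finite graph consisting of the edges $y\to T_\theta y$ with $y\in I$ and $J(T_\theta y)\ne0$, together with their endpoints. Its vertices are of three kinds.

1. A switch lies in $W$, so it has two incoming edges.
2. Any other vertex with $J\ne0$ has an incoming edge, since $T_1I\cup T_2I=I$. It has an outgoing edge by (8).
3. A vertex with $J=0$ has an outgoing edge. Since $s=0$ there and the $Q_\theta$ are invertible, (8) forces a second one.

Every degree is at least two, counting loops twice. By sparsity, every degree is exactly two. The graph is thus a union of cycles, and there are no edges besides those listed.

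A cycle through a switch has a vertex with two incoming edges, so it also has a vertex $y$ with two outgoing edges. Follow the two directed paths from $y$. They pass through vertices of the second kind and end at switches. These switches have no outgoing edges, so $J=\pm\Delta$ there by (8).

Let $w,w'$ be the labels of the two paths. They begin with different letters, and (8) gives

$$0=J(y)=\pm\beta^{|w|}Q_w\Delta\pm\beta^{|w'|}Q_{w'}\Delta.$$

The rows annihilating $Q_w\Delta$ represent the point $T_w^{-1}z$. Hence $T_w^{-1}z=T_{w'}^{-1}z$, contrary to regularity. ∎

**Theorem 3.** Assume the setting of this section.

(i) Let $(P,\gamma)$ be separated. For all costs, all $\beta$ and all $\varepsilon>0$, there is an ε-optimal policy that is finitely transient and has piecewise linear cost.

(ii) Let $(P,\gamma)$ be sparse and overlapping, and let $x_-,x_+\in\Pi$ be the endpoints of $W$. Take two actions with $\Delta\neq0$ and $z\Delta=0$ at a regular point $z\in W$, and take an admissible $\beta$. Then every policy that is finitely transient or has piecewise linear cost has loss at least

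$$\varepsilon_0=\min\{|x_-\Delta|,\ |x_+\Delta|\}>0.$$

Consequently, for almost every $(P,\gamma)$, each of the two classes contains ε-optimal policies for all costs, $\beta$ and $\varepsilon$ if and only if the pair is separated.

*Proof:* (i) Since $\Lambda$ is nowhere dense, we can move the finitely many switching points of the myopic policy off $\Lambda$ while keeping the one-step regret below $(1-\beta)\varepsilon$. By (4), the resulting policy is ε-optimal.

By (5), its switching points and all their preimages form a finite set. Each $T_\theta$ maps each complementary interval into a complementary interval, so the policy is finitely transient. All beliefs in one such interval follow the same plan, so the cost is linear there.

(ii) If $\delta$ is constant almost everywhere on $W$, it takes the wrong action arbitrarily near $x_-$ or $x_+$. If it has a switch $x\notin W$, it takes the wrong action arbitrarily near $x$, and $|x\Delta|\ge\varepsilon_0$. In both cases the loss is at least $\varepsilon_0$ by (4). For piecewise linear cost, Lemma 5 shows that one of these cases occurs.

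If $\delta$ is finitely transient, then $D\cap I$ is finite. By Lemma 1(ii), each of its points has an incoming edge from $D\cap I$, and each point of $D\cap W$ has two. Sparsity forces $D\cap W=\emptyset$, which gives the first case.

The last assertion follows from Lemma 4. ∎

**Corollary 2.** In the symmetric model let $p=0.001$, $\xi=0.3$ and $\beta=0.9$. Let the action be a guess of the current state, costing 1 if wrong and 0 if right. There is an optimal simple policy with two cells, but every policy with piecewise linear cost has loss greater than $0.99$.

*Proof:* Guessing the more probable state is optimal. We have $k=999\equiv5\pmod7$, so Lemma 3 applies, and the indifference point is $u=1$. The ring of rationals with denominator prime to 3 shows that $\beta$ is admissible.

By (6), $u_*=4k/3+7/(3u_*)>1332$. The endpoints of $W$ therefore have odds above $244$ and below $1/244$. Hence $\varepsilon_0>243/245>0.99$. ∎

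The cancellations excluded in Lemma 5 do occur in other models. Duplicating an action already refutes the claim that piecewise linear cost implies finite transience, so we do not claim that bare failure as new; see [3] for a discussion of finite transience. The next result shows that the failure requires no degeneracy.

**Theorem 4.** Let $(P,\gamma)$ be separated, with $\det P>0$. For any two cost vectors $q^1\ne q^2$ and any $\beta$, some simple policy has piecewise linear cost and is not finitely transient.

*Proof:* The square of a $2\times2$ matrix of trace zero is scalar. Hence $(Q_1Q_2-Q_2Q_1)^2$ commutes with $Q_1$, which is Hall's identity [4]. Expanded, it reads

$$Q_{21211}+Q_{11221}+Q_{12112}-Q_{12211}-Q_{21121}-Q_{11212}=0.\tag{9}$$

Every point of $\Lambda$ has exactly one incoming edge from $\Lambda$. Only countably many points have an eventually periodic chain of predecessors. Choose $y\in\Lambda$ whose chain contains infinitely many distinct points.

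The points $T_wy$ with $|w|=5$ are distinct. For the six words in (9), prescribe $s(T_wy)=\pm\Delta$ with the signs of (9). Between consecutive prescribed switches of the same sign, insert a switch of the opposite sign outside $\Lambda$. This defines a right-continuous simple policy $\delta$.

The function $K(x)=\sum_{|w|=5}Q_ws(T_wx)$ has finite support. It vanishes at $y$ by (9), and term by term at every other point of $\Lambda$. Now

$$C(\pi|\delta)=\sum_n\beta^n\pi A_n(\pi),\qquad A_n(\pi)=\sum_{|w|=n}Q_wq^{\delta(T_w\pi)}.$$

Each $A_n$ is a right-continuous step function. For $n\ge5$, its jump at $\pi$ is $\sum_{|w|=n-5}Q_wK(T_w\pi)$. By (5), all these jumps vanish for large $n$, so $A_n$ is then constant. Hence the cost is piecewise linear.

If $\delta$ were finitely transient, the finite set $D$ would contain its switches. By Lemma 1(ii), it would contain $y$ and all its predecessors, which is impossible. ∎

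**Remark 3.** We have not made the neighborhoods in Section 3 explicit, and the positivity assumption there excludes triangular deterioration matrices. The characterization in Theorem 3 is proved for almost every pair, not for every pair. We do not know whether Theorem 2 extends to all policies with piecewise linear cost.

## References

[1] B. Bárány, M. Pollicott and K. Simon, Stationary Measures for Projective Transformations: The Blackwell and Furstenberg Measures, *J. Stat. Phys.*, 148, 393–421 (2012).

[2] O. Becker and E. Breuillard, Uniform Spectral Gaps, Non-abelian Littlewood–Offord and Anti-concentration for Random Walks, arXiv:2512.15364 (2025).

[3] A.R. Cassandra, *Exact and Approximate Algorithms for Partially Observable Markov Decision Processes*, Ph.D. thesis, Brown University, 1998.

[4] M. Hall, Projective Planes, *Trans. Amer. Math. Soc.*, 54, 229–277 (1943).

[5] G. Han and B. Marcus, Analyticity of Entropy Rate of Hidden Markov Chains, *IEEE Trans. Inform. Theory*, 52, 5251–5266 (2006).

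[6] E.A. Hansen, An Improved Policy Iteration Algorithm for Partially Observable MDPs, *Advances in Neural Information Processing Systems*, 10 (1997).

[7] E. Kutay, A. Eryilmaz and N. Shroff, Finite-Memory Control of POMDPs: Fundamental Limits and Efficient Design, arXiv:2611.03414 (2026).

[8] N. Saldi, S. Yüksel and T. Linder, Finite Model Approximations for Partially Observed Markov Decision Processes with Discounted Cost, arXiv:1710.07009 (2017).

[9] K. Sawaki and A. Ichikawa, Optimal Control for Partially Observable Markov Decision Processes over an Infinite Horizon, *J. Oper. Res. Soc. Japan*, 21, No. 1 (1978).

[10] R.D. Smallwood and E.J. Sondik, The Optimal Control of Partially Observable Markov Processes over a Finite Horizon, *Oper. Res.*, 21, 1071–1088 (1973).

[11] E.J. Sondik, The Optimal Control of Partially Observable Markov Processes over the Infinite Horizon: Discounted Costs, *Oper. Res.*, 26, 282–304 (1978).

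[12] J. Tits, Free Subgroups in Linear Groups, *J. Algebra*, 20, 250–270 (1972).

## Appendix

We use the following special case of [2, Theorem 1.3].

**Theorem (Becker and Breuillard).** There is $c=c(N)>0$ with the following property. Let $X_1,\dots,X_k$ be independent and identically distributed in $\mathrm{PGL}_N(\mathbb C)$. Suppose that $\Pr\{X_1\in gL\}\le1-\tau$ for every $g$ and every proper algebraic subgroup $L$. Then for every such coset,

$$\Pr\{X_1\cdots X_k\in gL\}\le e^{-c\tau k}.$$

*Proof of Lemma 2:* The elements that send the line of $v$ to the line of $v'$ form a coset of a proper algebraic subgroup. Group the $2k$ factors in pairs. It suffices to show that no such coset $gL$ contains all the products $Q_\theta Q_\phi$, since the theorem then applies with $\tau=\mu^2$.

Suppose that $gL$ contains them all. Then $L$ contains

$$(Q_1Q_\theta)^{-1}(Q_1Q_\phi)=\Gamma_\theta^{-1}\Gamma_\phi,\qquad (Q_\theta Q_1)^{-1}(Q_\phi Q_1)=Q_1^{-1}\Gamma_\theta^{-1}\Gamma_\phi Q_1.$$

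A proper algebraic subgroup of the diagonal torus lies in the kernel of a character $\prod t_i^{m_i}$, where $0\ne m\in\mathbb Z^N\cap E$. If this character were trivial on all $\Gamma_\theta^{-1}\Gamma_\phi$, then $m$ would be orthogonal to all $\ell_\phi-\ell_\theta$. These differences span $E$, so this is impossible. Hence $L$ contains the whole diagonal torus and its conjugate by $Q_1$.

Let $\mathfrak l$ be the Lie algebra of the preimage of $L$ in $\mathrm{GL}_N(\mathbb C)$, and let $e_{ij}$ be the matrix units. Then $\mathfrak l$ contains the diagonal matrices and is stable under brackets with them. It therefore contains $e_{ij}$, for $i\ne j$, whenever one of its members has a nonzero $(i,j)$ entry.

It also contains $Q_1^{-1}e_{rr}Q_1$, whose $(i,j)$ entry is $(Q_1^{-1})_{ir}(Q_1)_{rj}$. Given $i$, choose $r$ with $(Q_1^{-1})_{ir}\ne0$. Since $Q_1$ is positive, this entry is nonzero for every $j$. Thus $\mathfrak l$ contains every matrix unit, and $L=\mathrm{PGL}_N(\mathbb C)$, a contradiction. ∎
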